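# The Price of Instance Optimality under Every Privacy Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the private release of a general real-valued statistic can adapt to the dataset, under the privacy guarantee of any symmetric log-concave noise. Let $\tau(N)$ be the magnitude that the noise exceeds with probability $1/N$, and let
$$\Lambda(N)\approx\tau(N)+2\tau(\log N)+4\tau(\log\log N)+\cdots .$$
For every bounded statistic we construct a mechanism whose expected error at each dataset $x$ is $O\big(\sup_N \omega(x;O(\Lambda(N)/\varepsilon))/N\big)$, where $\omega$ is the local modulus of continuity. We prove a matching lower bound, and no constant depends on the noise. It follows that the factor by which the privacy parameter must grow to attain the local minimax risk is $\Theta(\sup_N\Lambda(N)/\tau(N))$. This factor is finite for Gaussian privacy and infinite for approximate differential privacy, and we locate the transition between them. The results extend to all trade-off curves in the high-privacy regime. Our main tool is a replacement for the exponential mechanism that works for any curve: sample twice and release the outcome if the samples agree.

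## 1 Introduction

A noise distribution plays two roles in differential privacy. It gives a mechanism, which adds the noise scaled to the global sensitivity [DMNS06]. It also gives a privacy definition, namely the hypothesis-testing guarantee of that mechanism [DRS22]. Up to constants in the parameters, Laplace, Gaussian and truncated Laplace noise correspond in this way to pure, Gaussian and approximate differential privacy.

On a particular dataset $x$, a finer measure of difficulty is the *local modulus* $\omega(x;t)$, the largest change in the statistic caused by changing $t$ records. Asi and Duchi [AD20] showed that it governs the local minimax risk, and that the inverse sensitivity mechanism comes close to this risk. Durfee [Dur25] improved that mechanism by stretching Laplace noise piece by piece to follow the local behavior of the statistic, and proposed doing the same for Gaussian noise.

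We consider the question for all noise distributions at once. Lighter tails permit larger privacy losses on rare events, so distant datasets should matter less. We find how much less, up to universal constants. In particular, we decide which privacy definitions allow instance optimality for every bounded real statistic.

### 1.1 Our techniques

Under pure privacy it is enough to compare the probabilities of single outcomes, which is why the exponential mechanism works. Other curves give each rare outcome an extra allowance, and these allowances add up over a large event. We handle this with collisions. We weight each outcome by the tail of the noise at its inverse sensitivity, draw two independent samples, and release only when they agree. Jensen's inequality then turns the guarantee for single outcomes into one for all events.

Collisions are frequent if the statistic takes few values near each dataset. The remaining work is therefore combinatorial: we must randomly round the statistic so that this holds.

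For a range of size $N$ we recurse on the logarithm of the local oscillation. Each level doubles the radius of the neighborhood that we inspect, and level $i$ needs a margin of about $\tau(\log^{(i)}N)/\varepsilon$. This produces $\Lambda$. Privacy enters only once, at the end, so nothing is lost to composition. For a continuous range we find the last radius at which the modulus jumps, and apply the finite rounding at that radius alone.

The lower bound reverses the recursion. It also needs an embedding of arbitrary graphs into datasets of bits, because a mechanism may be tailored to the statistic and need only protect actual neighbors.

### 1.2 Previous methodology

Smooth sensitivity [NRS07], with its concentrated-privacy version [BS19], discounts local sensitivities exponentially in their distance from $x$. The inverse sensitivity mechanism, an instance of the exponential mechanism [MT07], attains the local minimax risk for pure privacy after a logarithmic increase in $\varepsilon$, and less is needed for sample-monotone functions [AD20]. The piecewise Laplace mechanism [Dur25] dominates it for those functions.

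For a range of size $N$, the task is equivalent to private quasi-concave optimization (Section 5.2), which has been studied one definition at a time. The error is $O(\log N)$ under pure privacy, and noisy binary search gives $\widetilde O(\sqrt{\log N})$ under concentrated privacy (see, e.g., [HLY21]). Truncated concentrated privacy is treated in [BDRS18]. The work closest to ours is that of Cohen et al. [CLNSS23], who improved on [BNS13] to obtain $\widetilde\Theta(2^{\log^*N})$ under approximate privacy. Recent black-box evaluators use fully parameterized bounds with factors $2^{O(\log^*N)}$ [LRSS25] and $8^{\log^*N}$ [AAS26].

We build on several earlier ideas.

- The recursion on scales is from [BNS13], and the use of block endpoints as candidates is from [KLMNS20].
- The hidden random point in our lower bound is from [BNSV15]. The interleaving adjacency and the doubling are from [CLNSS23].
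- Stability has been converted to privacy in [BLM20], random thresholds give stable rounding in [ILPS22], and repetition until success appears in [LT19].
- Weights given by a shifted distribution function appear in choice modeling [NST09].
- Our embedding uses a quotient of the cube by a linear code, as in [KN06].

### 1.3 Our results

In Section 3 we construct the mechanism (Theorem 1). In Section 4 we show that $\Lambda$ cannot be improved for any noise (Theorem 2), and deduce that the price of instance optimality is $\Theta(\sup_N\Lambda(N)/\tau(N))$ (Theorem 3). In Section 5 we pass to arbitrary trade-off curves.

The table gives orders of growth for some fixed noise distributions. "Tower tails with base $c$" means that the log-density at $c^j$ is minus a tower of height $j$.

| Noise | $\tau(N)$ | $\Lambda(N)$ | Price |
|---|---|---|---|
| Laplace | $\log N$ | $\log N$ | finite |
| Gaussian | $\sqrt{\log N}$ | $\sqrt{\log N}$ | finite |
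| Tower tails, base $c>2$ | $c^{\log^*N}$ | $c^{\log^*N}$ | finite |
| Tower tails, base $2$ | $2^{\log^*N}$ | $2^{\log^*N}\log^*N$ | infinite |
| Bounded support | $1$ | $2^{\log^*N}$ | infinite |

The results are information-theoretic. We have not optimized the constants and do not claim efficient sampling.

## 2 Preliminaries

The datasets form a countable connected graph $\mathcal X$ with distance $d$ and closed balls $B(x,t)$. This covers swap and add-subtract neighbors. For $f:\mathcal X\to\mathbb R$, let $\overline f(x;t)$ and $\underline f(x;t)$ be the supremum and infimum of $f$ on $B(x,t)$. We also set
$$\omega(x;t)=\sup_{x'\in B(x,t)}|f(x')-f(x)|,\qquad \mathrm{len}_f(y;x)=\min\{d(x,x'):f(x')=y\},$$
$$\ell_f(y;x)=\min\{t:\underline f(x;t)\le y\le\overline f(x;t)\},$$
with $\min\emptyset=\infty$. Both $\mathrm{len}_f$ and $\ell_f$ change by at most one between neighbors.

A *noise* is a random variable $Z$ with a symmetric log-concave density, scaled so that the density at $0$ is $1/2$. Let $F$ be its distribution function, and let $H(t)=\Pr[|Z|\ge t]=2F(-t)$ for $t\ge0$. Define $\tau(N)$ by $H(\tau(N))=1/N$. Let $G_\varepsilon(p)=F(F^{-1}(p)+\varepsilon)$, extended continuously to $[0,1]$.

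**Definition 2.1.** A mechanism $M$ is *$(Z,\varepsilon)$-private* if $\Pr[M(x)\in S]\le G_\varepsilon(\Pr[M(x')\in S])$ for all neighbors $x,x'$ and events $S$.

Equivalently, $F^{-1}(\Pr[M(x)\in S])$ moves by at most $\varepsilon$ between neighbors. This is exactly the guarantee obtained by adding $Z/\varepsilon$ to a statistic of sensitivity one. For Gaussian $Z$ it is $\mu$-GDP with $\mu=\varepsilon\sqrt{\pi/2}$, which implies $\mu^2/2$-zCDP [DRS22].

**Fact 1.**

1. $G_\varepsilon$ is concave and nondecreasing, $G_a\circ G_b=G_{a+b}$, and $F(z+\varepsilon)\le G_\varepsilon(F(z))$ for all $z$. The function $I=F'\circ F^{-1}$ is concave on $(0,1)$ and symmetric about $1/2$.
2. $H(a+b)\le H(a)H(b)$, $\;H(\lambda t)\ge H(t)^\lambda$ for $\lambda\in(0,1]$, and $1-t\le H(t)\le e^{-t}$.
3. $\tau(NN')\le\tau(N)+\tau(N')$. For $N\ge2$, $\;1/2\le\tau(N)\le\ln N$ and $F^{-1}(1/N)=-\tau(N/2)$.

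*Proof.* At $F(z)$, the derivatives of $G_\varepsilon$ and $I$ are $F'(z+\varepsilon)/F'(z)$ and $(\ln F')'(z)$. Both are nonincreasing by log-concavity. The function $\ln H$ is concave with value $0$ and slope $-1$ at $0$, and $F'\le1/2$. The other claims follow from these and the definitions. ∎

Thus datasets at distance $k$ obey the bound $G_{k\varepsilon}$. By concavity, privacy is preserved under data-independent mixtures.

**Definition 2.2.** For an integer $N\ge4$, let $N_0=N$ and $N_{i+1}=1+\lceil\log_2N_i\rceil$, stopping at the first $m$ with $N_m=4$. Set
$$\Lambda(N)=\sum_{i=0}^m2^i\,\tau(N_i).$$

**Fact 2.** $\Lambda$ is nondecreasing, $2^{m-1}\le\Lambda(N)=O(\log N)$, and $\Lambda(N^2)\le4\Lambda(N)$ for $N\ge16$.

*Proof.* Each $N_i$ is nondecreasing in $N$. The two bounds follow from Fact 1 and $m=\log^*N+O(1)$. For $N\ge16$ we have $1+\lceil2\log_2N\rceil\le N$, so $\Lambda(N^2)\le2\tau(N)+2\Lambda(N)$. ∎

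Unless stated otherwise, constants are universal and in particular do not depend on $Z$.

## 3 The Collision Mechanism

In this section we prove the following upper bound. We first give a private mechanism for any random function that takes few values near each dataset. We then round an arbitrary statistic to such a function.

**Theorem 1.** There is a constant $C$ such that the following hold for every noise $Z$ and every $\varepsilon>0$.

(a) Every bounded $f:\mathcal X\to\mathbb R$ has a $(Z,\varepsilon)$-private mechanism $M$ such that, for all $x$,
$$\mathbb E|M(x)-f(x)|\le C\sup_{N\ge4}\frac{\omega\big(x;\,C\Lambda(N)/\varepsilon\big)}{N}.$$

(b) Every $f$ with at most $N\ge4$ values has a $(Z,\varepsilon)$-private mechanism $M$ such that, for all $x$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
$$\ell_f(M(x);x)\le C\big(\Lambda(N)+\tau(1/\beta)\big)/\varepsilon .$$

If $f$ has global sensitivity $\Delta$, then (a) gives error $O(\Delta/\varepsilon)$, as additive noise does.

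### 3.1 Construction through collisions

**Definition 3.1.** A random function $g$ from $\mathcal X$ to a countable set $\mathcal Y$ is *$(V,\varepsilon)$-stable* if $\mathbb E\,|g(B(x,|Z|/\varepsilon))|\le V$ for every $x$, where $Z$ is independent of $g$.

For a fixed realization of $g$, define
$$u_x(y)=F\big(-\varepsilon\,\mathrm{len}_g(y;x)-\sigma(x)\big),$$
where $\sigma(x)$ is the least nonnegative number for which $\sum_yu_x(y)\le1$.

**Algorithm 1** (collision mechanism, on input $x$).

1. Draw a fresh copy of $g$.
2. Draw $Y,Y'$ independently from $u_x$, assigning any leftover mass to a symbol $\bot$.
3. If $Y=Y'\ne\bot$, return $Y$. Otherwise go back to step 1.

Only $Y$ is released. For Laplace noise and deterministic $g$, the output probabilities are proportional to $e^{-2\varepsilon\,\mathrm{len}_g(y;x)}$, so we recover the inverse sensitivity mechanism.

**Lemma 3.1.** If $g$ is $(V,\varepsilon)$-stable, then Algorithm 1 is $(Z,32V^2\varepsilon)$-private. Moreover, the distance $\rho=\mathrm{len}_g(Y;x)$ in the final round satisfies $\Pr[\rho\ge t]\le2V^2H(\varepsilon t)$.

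*Proof.* Let $Q_x(S)=\mathbb E\sum_{y\in S}u_x(y)^2$ be the probability that one round returns a point of $S$.

*Collisions are frequent.* Put $V_g=\sum_yH(\varepsilon\,\mathrm{len}_g(y;x))\ge1$. Stability says that $\mathbb EV_g\le V$. By Fact 1,
$$\sum_yF(-\varepsilon\,\mathrm{len}_g(y;x)-\sigma)\le V_gF(-\sigma).$$
So $\sigma(x)$ exists almost surely, and $u_x(g(x))=F(-\sigma(x))\ge1/(2V_g)$. Jensen's inequality gives $Q_x(\mathcal Y)\ge1/(4V^2)$. The outcomes with $\mathrm{len}_g\ge t$ contribute at most $F(-\varepsilon t)$ to $\sum_yu_x(y)^2$, which proves the tail bound.

*One round is private.* Let $x,x'$ be neighbors. The definition of $\sigma$ gives $|\sigma(x)-\sigma(x')|\le\varepsilon$, and hence $u_x(y)\le G_{2\varepsilon}(u_{x'}(y))$. Since $G_{2\varepsilon}$ is concave and nonnegative, Jensen's inequality applies to weights of total mass at most one. Using it first with weights $u_x$ and then with weights $u_{x'}$,
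$$\sum_Su_x^2\le G_{2\varepsilon}\Big(\sum_Su_xu_{x'}\Big)\le G_{4\varepsilon}\Big(\sum_Su_{x'}^2\Big).$$
Averaging over $g$ gives $Q_x(S)\le G_{4\varepsilon}(Q_{x'}(S))$.

*Repetition is private.* The output lies in $S$ with probability $\pi=p/(p+q)$, where $p=Q_x(S)$ and $q=Q_x(\mathcal Y\setminus S)$. Move $(p,q)$ along the segment to its value at $x'$. If either coordinate vanishes at both ends, there is nothing to prove. Otherwise both are positive inside the segment.

Since $p\le\pi$ and $q\le1-\pi$, concavity and symmetry of $I$ give $I(\pi)\ge(1-\pi)I(p)$ and $I(\pi)\ge\pi I(q)$. Therefore
$$\frac{|d\pi|}{I(\pi)}=\frac{|(1-\pi)\,dp-\pi\,dq|}{(p+q)\,I(\pi)}\le4V^2\Big(\frac{|dp|}{I(p)}+\frac{|dq|}{I(q)}\Big).$$
As $(F^{-1})'=1/I$, each of the last two fractions integrates to at most $4\varepsilon$. So $F^{-1}(\pi)$ moves by at most $32V^2\varepsilon$. ∎

### 3.2 Rounding a finite range

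A random integer-valued function $\hat h$ is a *$k$-rounding* of $h$ if $\underline h(x;k)\le\hat h(x)\le\overline h(x;k)$ always holds.

**Lemma 3.2.** For $N\ge4$, every $h:\mathcal X\to\{0,\dots,N-1\}$ has a $(504\Lambda(N)/\varepsilon)$-rounding $\hat h$ such that, for all $x$ and $t$,
$$\mathbb E|\hat h(B(x,t))|\le4H(\varepsilon t)^{-1/2}.$$
In particular, $\hat h$ is $(8,\varepsilon)$-stable.

*Proof.* Set $k_m=0$, and for $i<m$ set
$$w_i=\frac{36}{\varepsilon}\Big(\tau(N_i)+(3/2)^{m-i}\Big),\qquad k_i=2k_{i+1}+2w_i .$$
Then $k_0\le(72/\varepsilon)(\Lambda(N)+3\cdot2^m)\le504\Lambda(N)/\varepsilon$. By downward induction we construct a $k_i$-rounding of every function into $\{0,\dots,N_i-1\}$. Let $L_i(t)$ be the supremum, over such functions and over $x$, of the expected number of values that the rounding takes on $B(x,t)$. Trivially $L_i(t)\le N_i$. For $i=m$ we take $\hat h=h$.

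*The construction.* Let $i<m$, and write $k=k_{i+1}$ and $w=w_i$. A *block of level $j$* is a set $\{a2^j,\dots,(a+1)2^j-1\}$ with $a$ an integer. Let $h'(x)$ be the least level of a block containing $h(B(x,k+w))$. Its values lie in $\{0,\dots,N_{i+1}-1\}$, so it has a $k$-rounding $\hat h'$.

Given $x$, let $j=\hat h'(x)$ and let $P$ be the block of level $j$ containing $h(x)$. The *candidates* are the at most four endpoints of the two halves of $P$, or the single point of $P$ if $j=0$. We make two observations.

- Some $x_1\in B(x,k)$ has $h'(x_1)\le j$. Since $B(x,w)\subseteq B(x_1,k+w)$, we have $h(B(x,w))\subseteq P$.
- Some $x_2\in B(x,k)$ has $h'(x_2)\ge j$. So if $j\ge1$, the set $h(B(x,2k+w))$ leaves the half of $P$ containing $h(x)$. Hence some candidate $y$ has $\ell_h(y;x)\le2k+w$. This also holds when $j=0$.

Draw one uniform $U\in[0,w]$, independent of $\hat h'$ and shared by all datasets. Let $\hat h(x)$ be the smallest candidate with $\ell_h(y;x)\le2k+w+U$. This is a $k_i$-rounding.

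*Counting values.* Suppose $2t\le w$, and condition on $\hat h'$. By the first observation, datasets in $B(x,t)$ with the same $j$ have the same candidates. Among their outputs, each one except the largest passes the test at one of these datasets and fails it at another. For a candidate $y$ this requires $|2k+w+U-\ell_h(y;x)|\le t$, which has probability at most $2t/w$. Thus
$$L_i(t)\le(1+8t/w_i)\,L_{i+1}(t)\qquad\text{whenever }2t\le w_i .$$

Iterate this up to the first index $i$ with $i=m$ or $w_i<2t$. In both cases $N_i\le4/H(\varepsilon t/18)$. Also $\sum_{i<m}1/w_i\le\varepsilon/18$. By Fact 1,
$$L_0(t)\le\frac{4e^{8\varepsilon t/18}}{H(\varepsilon t/18)}\le4H(\varepsilon t)^{-1/2}.$$
Finally, $H(|Z|)$ is uniform on $[0,1]$, so $\mathbb EH(|Z|)^{-1/2}=2$. ∎

### 3.3 Rounding the real line

Let $T_s=2^{13}4^s/\varepsilon$. Let $n_0=2$, $n_1=4$ and $n_2=16$, and for $s\ge3$ let $n_s$ be the largest $N$ with $\Lambda(N)\le4^s$. Since $\Lambda(16)\le16$, Facts 1 and 2 give
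$$n_{s+1}\ge n_s^2,\qquad\tau(n_s)\le4^s,\qquad\Lambda(n_{s+2})\le4^{s+2}\qquad(s\ge0).$$
Write $D(x;t)=\overline f(x;t)-\underline f(x;t)$, and note that $D(x';t)\le D(x;t+d(x,x'))$.

**Lemma 3.3.** For every bounded $f$ there is a $(160,\varepsilon)$-stable $g$ that always satisfies
$$|g(x)-f(x)|\le2\sup_{s\ge0}D(x;7T_s)/n_s\qquad\text{for all }x.$$

*Proof.* We may assume that $f$ is not constant, so $D(x;t)$ has a finite positive limit as $t\to\infty$.

*Finding the last jump.* For $s\ge1$ let $J_s=\{z:D(z;T_{s+1})>n_sD(z;T_s)\}$, and draw independent uniform $U_s\in[0,T_s/2]$. Say that *$x$ passes test $s$* if $d(x,J_s)\le U_s$. In that case
$$D(x;5T_s)>n_sD(x;T_s/2).\tag{1}$$
This can hold for only finitely many $s$. Let $s(x)$ be the last test that $x$ passes, or $0$ if there is none.

Write $s=s(x)$. We have $x\notin J_i$ for every $i>s$, and $n_sn_{s+1}\cdots n_{j-1}\le n_j$. Hence
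$$D(x;T_j)/n_j\le D(x;T_{s+1})/n_s\qquad\text{for all }j>s.\tag{2}$$
In particular $D(x;T_{s+1})>0$.

*Choosing a grid.* Let $h_s(z)=\lceil\log_2(D(z;6T_s)/n_s)\rceil$, allowing the value $-\infty$. For $z\in B(x,T_s)$,
$$0<D(x;5T_s)\le D(z;6T_s)\le D(x;7T_s)\le n_{s+1}D(x;5T_s),$$
where the last step uses $x\notin J_{s+1}$. So $h_s$ varies by at most $n_{s+1}$ on this ball.

For each integer $b$, let $h_{s,b}$ be $h_s$ clipped to the integers in $[(b-1)n_{s+1},(b+2)n_{s+1})$. For $b(x)=\lfloor h_s(x)/n_{s+1}\rfloor$, the function $h_{s,b(x)}$ agrees with $h_s$ on $B(x,T_s)$. Each window has $3n_{s+1}\le n_{s+2}$ values, so Lemma 3.2 gives a $T_s$-rounding $\hat h_{s,b}$. We draw these for all pairs $(s,b)$, independently of the tests, and define
$$r(x)=2^{\hat h_{s(x),b(x)}(x)},\qquad g(x)=r(x)\lfloor f(x)/r(x)\rfloor .$$
Then $D(x;5T_s)/n_s\le r(x)\le2D(x;7T_s)/n_s$, which proves the accuracy claim. By (1) and (2),
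$$r(x)\ge D(x;T_j)/n_j\ \text{ for }j>s(x),\qquad r(x)\ge D(x;T_{s(x)}/2)\ \text{ if }s(x)\ge1.\tag{3}$$

To prove stability, fix $x$ and $t$, and let $j\ge1$ be least with $T_j\ge4t$. Call $z\in B(x,t)$ *low* if $s(z)<j$, and *high* otherwise.

*Low datasets.* By (3), every low $z$ has $r(z)\ge D(x;T_i-t)/n_i$ for all $i\ge j$, and this is positive for large $i$. So if low datasets exist, one of them, $z_0$, minimizes the power of two $r(z)$. For each low $z$, the value $g(z)$ is a multiple of $r(z_0)$, and
$$|g(z)-f(z_0)|\le D(z;7T_{j-1})+D(z_0;2t)\le2D(z_0;T_{j+1})\le2n_{j+1}r(z_0).$$
Low datasets therefore give at most $5n_{j+1}$ values.

Now take $t=|Z|/\varepsilon$. A given $j\ge2$ occurs with probability at most $H(\varepsilon T_{j-1}/4)\le H(2\tau(n_{j+1}))\le n_{j+1}^{-2}$. The expected count is at most $5n_2+\sum_{j\ge2}5/n_{j+1}\le81$.

*High datasets.* Each value $s$ of $s(\cdot)$ on $B(x,t)$, except the smallest, is a test passed by one dataset of the ball and failed by another. This requires $|U_s-d(x,J_s)|\le t$, which has probability at most $4t/T_s$. So the expected number of values $s\ge j$ is at most $1+4/3$.

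High datasets with a common $s$ lie within $T_s/2$ of each other. Their values of $h_s$ differ by at most $n_{s+1}$, so they give at most two values of $b$. The pairs $(s,b)$ that occur depend only on the tests. Each pair gives at most $4H(\varepsilon t)^{-1/2}$ values of $r$ in expectation. By (3), each such $r$ is at least $D(x;t)$, and so gives at most two values of $g$.

The expected count is thus at most $38H(\varepsilon t)^{-1/2}$, which averages to $76$ at $t=|Z|/\varepsilon$. Since $81+76\le160$, the lemma follows. ∎

*Proof of Theorem 1.* It is enough to obtain $(Z,O(\varepsilon))$-privacy and then rescale $\varepsilon$.

For (b), label the values of $f$ in increasing order, and run Algorithm 1 on the rounding from Lemma 3.2. The output has $\ell_f(Y;x)\le504\Lambda(N)/\varepsilon+\rho$. With probability at least $1-\beta$, Lemma 3.1 gives $\varepsilon\rho\le\tau(128/\beta)\le\ln128+\tau(1/\beta)$.

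For (a), run Algorithm 1 on the function $g$ from Lemma 3.3, and let $W=\sup_s\omega(x;T_{s+2})/n_s$. The output is $g(x')$ for some $x'$ at distance $\rho$ from $x$, so
$$|Y-f(x)|\le\omega(x;\rho)+4\sup_s\frac{\omega(x;7T_s+\rho)}{n_s}\le4W+3\omega(x;2\rho).$$
The last step separates the cases $\rho\le9T_s$ and $\rho>9T_s$.

If $2\rho\le T_{s+2}$, then $\omega(x;2\rho)\le n_sW$. Lemma 3.1 gives $\Pr[2\rho>T_{s+1}]=O(n_s^{-2})$. Summing over $s$ shows that the expected error is $O(W)$.

For $s\ge3$, the maximality of $n_s$ gives $4^s<\Lambda(n_s^2)\le4\Lambda(n_s)$, so $T_{s+2}=O(\Lambda(n_s)/\varepsilon)$. These terms of $W$ are covered by taking $N=n_s$ in the theorem. The terms with $s\le2$ are covered by $N=4$. ∎

## 4 Optimality

In this section we first show that the radius $\Lambda(N)/\varepsilon$ is necessary for every noise, even when the error may exceed the modulus by a constant factor. We then compare with the local minimax risk. Our hard statistics are defined on $\{0,1\}^n$, which is both the swap graph for $n$ bits and the add-subtract graph for subsets of $n$ individuals.

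### 4.1 A matching lower bound

**Theorem 2.** For every integer $A\ge0$ there is $c_A>0$ with the following property. For every noise $Z$, $\varepsilon\le1$ and $N\ge4$, there are $n$ and $f:\{0,1\}^n\to\{0,\dots,N-1\}$ such that every $(Z,\varepsilon)$-private $M$ has an input $x$ with
$$\Pr\Big[|M(x)-f(x)|>A\,\omega\big(x;c_A\Lambda(N)/\varepsilon\big)+\tfrac14\Big]\ge\tfrac19 .$$

Taking $A=1$ shows that the term $\Lambda(N)$ in Theorem 1(b) is tight.

We first work on an auxiliary graph $\mathcal S(N,p)$. Its vertices are the sequences $q_1\le\dots\le q_p$ in $\{0,\dots,N-1\}$. Two sequences are adjacent if $q_i\le q'_{i+1}$ and $q'_i\le q_{i+1}$ for all $i<p$. Replacing one entry and sorting gives an adjacent sequence, so the diameter is at most $p$.

An output *$A$-fails* on $q$ if its distance from $[q_1,q_p]$ exceeds $A(q_p-q_1)+1/4$. Call $(N,p)$ *$(\beta,A)$-hard* if every $(Z,\varepsilon)$-private mechanism on $\mathcal S(N,p)$ $A$-fails on some input with probability at least $\beta$. Increasing $N$ preserves hardness.

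**Lemma 4.1.** Let $(n,p)$ be $(\beta,0)$-hard, and let $a\ge0$ and $b\ge2A+2$ be integers. Then $(b^n,2p+a)$ is $\big(\beta-G_{a\varepsilon}(\tfrac{2A+1}{b}),A\big)$-hard.

*Proof.* Draw $\theta$ uniformly from $\{0,\dots,b^n-1\}$. For $-1\le j<n$, let $[l_j,r_j]$ be the aligned block of $b^{j+1}$ integers containing $\theta$. Let $E_j$ be the set of reals within $A(r_j-l_j)+1/4$ of this interval. The sets $E_j$ increase with $j$. Map $q\in\mathcal S(n,p)$ to
$$q^\theta=(l_{q_p},\dots,l_{q_1},\underbrace{\theta,\dots,\theta}_{a},r_{q_1},\dots,r_{q_p}).$$
This preserves adjacency, since $l_j$ is nonincreasing, $r_j$ is nondecreasing, and $l_j\le\theta\le r_j$.

Given a private $M$ on the larger graph, let $M'(q)$ be the least $j\ge0$ with $M(q^\theta)\in E_j$, or $n$ if there is none. Then $M'$ is private, so on some $q$ it leaves $[q_1,q_p]$ with probability at least $\beta$. If $M'(q)>q_p$, then $M$ has $A$-failed on $q^\theta$. If $M'(q)<q_1$, then $M(q^\theta)\in E_{q_1-1}$.

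To bound the probability of the latter event, replace the $a$ copies of $\theta$ by $l_{q_1}$. The resulting sequence $q^*$ is within distance $a$ of $q^\theta$, and it depends on $\theta$ only through $[l_{q_1},r_{q_1}]$. Given this block, $E_{q_1-1}$ is uniform among $b$ intervals, and each real lies in at most $2A+1$ of them. Thus $\Pr[M(q^*)\in E_{q_1-1}]\le(2A+1)/b$. Group privacy and Jensen's inequality give
$$\Pr[M(q^\theta)\in E_{q_1-1}]\le G_{a\varepsilon}\big((2A+1)/b\big).$$
So $M$ has the claimed failure probability on $q^\theta$ for some $\theta$. ∎

**Lemma 4.2.** For $\varepsilon\le1$ and $N\ge4$, some $p\ge c'_A\Lambda(N)/\varepsilon$ makes $(N,p)$ a $(1/9,A)$-hard pair, where $c'_A>0$ depends only on $A$.

*Proof.* *The first term of $\Lambda$.* The $N$ constant sequences have disjoint sets of successful outputs. One of these sets has probability at most $1/N$ under any fixed input, so $(N,p)$ is $(1-G_{p\varepsilon}(1/N),A)$-hard. Take $p=\max\{1,\lfloor\tau(N)/\varepsilon\rfloor\}$. By Fact 1, $G_1(1/4)\le F(1/2)\le3/4$ and $G_{\tau(N)}(1/N)\le F(\tau(2))=3/4$. Therefore
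$$(N,p)\text{ is }(1/4,A)\text{-hard for some }p\text{ with }\varepsilon p\ge\tau(N)/2\ge1/4.\tag{4}$$
This proves the lemma when $N$ is bounded in terms of $A$.

*The other terms, for $A=0$.* Let $N\ge256$, and let $e$ be the last index with $N_e\ge256$. Then $m\le e+4$. For $i\le e$ put $b_i=\lfloor\sqrt{N_i}\rfloor\ge16$. Since $(b_i/2)^3\ge N_i$, we have $\tau(b_i/2)\ge\tau(N_i)/3$. For $i<e$ we also have $b_{i+1}^{\,b_{i+1}}\le b_i$, because
$$\sqrt{N_{i+1}}\log_2N_{i+1}\le N_{i+1}-2\le\log_2N_i .$$

Start from the pair $(b_e,p_e)$ given by (4). For $i=e-1,\dots,0$, apply Lemma 4.1 with $n=b=b_{i+1}$ and
$$a_i=\Big\lfloor\frac{\tau(b_{i+1}/2)-\tau(2^{e-i+2})}{\varepsilon}\Big\rfloor .$$
This is nonnegative because $b_{i+1}\ge2^{e-i+3}$. The step lowers the failure probability by $G_{a_i\varepsilon}(1/b_{i+1})\le2^{-(e-i+3)}$, and these losses sum to less than $1/8$. Hence $(N,p)$ is $(1/8,0)$-hard for $p=2^ep_e+\sum_{i<e}2^ia_i$.

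Since $\varepsilon a_i\ge\tau(N_{i+1})/3-(e-i+3)$, we obtain both
$$\varepsilon p\ge2^e/4\qquad\text{and}\qquad\varepsilon p\ge\frac16\sum_{i=1}^e2^i\tau(N_i)-5\cdot2^e .$$
The terms of $\Lambda(N)$ with $i>e$ sum to $O(2^e)$, so $\Lambda(N)-\tau(N)=O(\varepsilon p)$. Taking the larger of this $p$ and the one in (4) gives a $(1/8,0)$-hard pair with $\varepsilon p=\Omega(\Lambda(N))$.

*General $A$.* Let $b=100(2A+1)$. If $N$ is large in terms of $A$, then $b^{N_2}\le N$. Apply the previous step to $N_2$, and then apply Lemma 4.1 with this $b$ and $a=0$. As $1/8-1/100>1/9$, we get a $(1/9,A)$-hard pair $(N,p)$ with $\varepsilon p=\Omega(\Lambda(N_2))$. Since $\Lambda(N)\le3\tau(N)+4\Lambda(N_2)$, this pair or the one in (4) proves the lemma. ∎

*Proof of Theorem 2.* Take $p$ from Lemma 4.2 and let $k=\lfloor(p-1)/4\rfloor$. A dataset will be a set of edges of $\mathcal S(N,p)$, with one bit for each edge. Fix a root vertex $o$. Let $X_q$ consist of the edge sets whose odd-degree vertices are exactly $\{o\}\triangle\{q\}$. These sets are nonempty and disjoint, and they have two properties.

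- If $q,q'$ are adjacent, flipping the edge $qq'$ is a bijection from $X_q$ to $X_{q'}$.
- If $x\in X_q$ and $x'\in X_{q'}$ with $q\ne q'$, then $x\triangle x'$ has exactly the odd vertices $q,q'$, so it contains a path between them. Hence $d(x,x')\ge d(q,q')$.

Define $f(x)=q_{2k+1}$, where $X_q$ is a nearest such set to $x$. If $x\in X_q$ and $d(x,x')\le k$, then the sequence $q'$ assigned to $x'$ is within $2k$ of $q$. Interleaving gives $q_1\le q'_{2k+1}\le q_{4k+1}\le q_p$. Thus $f(x)\in[q_1,q_p]$ and $\omega(x;k)\le q_p-q_1$.

Given a private $M$, let $M'(q)$ run $M$ on a uniform element of $X_q$. The bijections and Jensen's inequality show that $M'$ is private. So for some $q$ and some $x\in X_q$, the output $M(x)$ $A$-fails on $q$ with probability at least $1/9$. On this event, $|M(x)-f(x)|>A\omega(x;k)+1/4$. Distances are integers and $p/5<k+1$, so $\omega(x;p/5)\le\omega(x;k)$. We may therefore take $c_A=c'_A/5$. ∎

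It follows that Theorem 1(a) discounts distant datasets as fast as possible, up to a constant rescaling of distance.

**Corollary 4.1.** Let $\varepsilon\le1$ and let $\psi\ge0$ be nonincreasing. Suppose that every $f$ on every cube has a $(Z,\varepsilon)$-private mechanism with expected error at most $\sup_t\psi(t)\omega(x;t)$ at all $x$. Then, with $A=\lceil10\psi(0)\rceil$,
$$\psi\big(c_A\Lambda(N)/\varepsilon\big)\ge\frac1{40N}\qquad\text{for all }N\ge4 .$$

*Proof.* Suppose this fails for some $N$, and put $k=c_A\Lambda(N)/\varepsilon$. For the function in Theorem 2, the expected error is at most $\psi(0)\omega(x;k)+1/40$. By Markov's inequality, the error exceeds $A\omega(x;k)+1/4$ with probability at most $1/10$, a contradiction. ∎

### 4.2 Comparison to the local minimax risk

Following [AD20], the *local minimax risk* is
$$\mathcal R_\varepsilon(x)=\sup_{x'}\ \inf_{M\ (Z,\varepsilon)\text{-private}}\ \max_{z\in\{x,x'\}}\mathbb E|M(z)-f(z)| .$$
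The mechanism here may be designed for the pair $x,x'$.

**Lemma 4.3.** $\mathcal R_\varepsilon(x)=\frac12\sup_t\omega(x;t)H(\varepsilon t/2)$.

*Proof.* Fix $x'$, and let $t=d(x,x')$ and $\Delta=|f(x)-f(x')|$. For every event $S$, group privacy gives
$$\Pr[M(x)\in S]+\Pr[M(x')\notin S]\ge\min_p\big(p+1-G_{\varepsilon t}(p)\big)=H(\varepsilon t/2).$$
Take $S$ to be the half-line containing $f(x')$ that starts at a threshold between $f(x)$ and $f(x')$. Integrating over the threshold shows that the two expected errors sum to at least $\Delta H(\varepsilon t/2)$.

Conversely, on input $z$, output $f(x)$ if $d(x,z)+Z/\varepsilon\le t/2$, and $f(x')$ otherwise. This is private by Fact 1, and both errors equal $\Delta H(\varepsilon t/2)/2$. Taking the supremum over $x'$ completes the proof. ∎

**Theorem 3.** Let $\Pi=\sup_{N\ge4}\Lambda(N)/\tau(N)$ and $\varepsilon\le1$.

(a) If $\Pi<\infty$, then every bounded $f$ has a $(Z,\varepsilon)$-private mechanism with expected error at most $C\,\mathcal R_{\varepsilon/(C\Pi)}(x)$ at all $x$.

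(b) Suppose every bounded $f$ has a $(Z,\varepsilon)$-private mechanism with expected error at most $A\,\mathcal R_{\varepsilon/\kappa}(x)$ at all $x$. Then $\kappa\ge c\,\Pi$, where $c>0$ depends only on $A$.

Thus a noise admits instance optimality up to constants if and only if $\Lambda(N)=O(\tau(N))$.

*Proof.* For (a), let $C$ be the constant in Theorem 1 and put $t=C\Pi\tau(N)/\varepsilon$. Then
$$\omega(x;C\Lambda(N)/\varepsilon)/N\le\omega(x;t)H(\varepsilon t/(C\Pi))\le2\mathcal R_{\varepsilon/(C\Pi)}(x).$$
The claim follows after enlarging $C$.

For (b), assume $A\ge1$ and apply Corollary 4.1 to $\psi(t)=\frac A2H(\varepsilon t/(2\kappa))$. For some $c'>0$ depending only on $A$, and for all $N\ge4$,
$$\frac{c'\Lambda(N)}{2\kappa}\le\tau(20AN)\le\big(1+2\ln(20A)\big)\tau(N).\qquad∎$$

The criterion is easy to evaluate. In the following examples, constants may depend on the noise.

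*Gaussian and lighter tails.* For each fixed $h$, Fact 2 gives $\Lambda(N)\le2^h\tau(N)+O(2^h\log N_h)$. So $\Pi$ is finite whenever $\tau$ grows at least as fast as some fixed iterate of the logarithm. For Gaussian noise, Theorem 1 gives a $\mu$-GDP mechanism with expected error $O(\sup_t\omega(x;t)e^{-c\mu^2t^2})$. This is a Gaussian counterpart of the kind proposed in [Dur25], obtained by a different construction.

*Bounded noise.* Here $\tau$ is bounded and $\Lambda(N)=\Theta(2^{\log^*N})$, so $\Pi=\infty$.

*The transition.* Fix $c>1$, and take a density proportional to $e^{-\varphi(|t|)}$, where $\varphi$ is convex and increasing and $\varphi(c^j)$ is a tower of $j$ twos for all large $j$. Then $\tau(N)=\Theta(c^{\log^*N})$ and
$$\frac{\Lambda(N)}{\tau(N)}=\Theta\Big(\sum_{i\le\log^*N}(2/c)^i\Big).$$
Instance optimality is possible exactly when $c>2$.

## 5 Extensions

In this section we remove the assumption that the privacy definition comes from additive noise, and then restate the finite-range bound for optimization.

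### 5.1 Arbitrary trade-off curves

An $f$-DP guarantee has the form $\Pr[M(x)\in S]\le G(\Pr[M(x')\in S])$, where $G:[0,1]\to[0,1]$ is continuous, concave and nondecreasing, and $G(p)\ge p$. Without loss of generality $G$ is *symmetric*, meaning that the region $q\le G(p)$ is invariant under $(p,q)\mapsto(1-q,1-p)$ [DRS22]. Not every such curve comes from log-concave noise [AwD22], but the following approximation is enough for us.

**Lemma 5.1.** If $G$ is symmetric and $0<\max_p(G(p)-p)\le1/10$, then some noise $Z$ and some $\varepsilon\le1/4$ satisfy $G_\varepsilon\le G\le G_{4\varepsilon}$.

*Proof.* Let $p_1<1/2$ solve $G(p_1)=1-p_1$, and put $p_0=1-p_1$. By symmetry and concavity, $G(p)-p$ is largest at $p_1$, so $G$ has slope at least one on $[0,p_1]$.

Define $p_{k+1}=G^{-1}(p_k)$. If we first reach $p_k\le G(0)$, we continue the sequence using the line through $(0,G(0))$ and $(p_k,p_{k-1})$ in place of $G$. The intervals $[p_{k+1},p_k]$ for $k\ge1$ cover $(0,p_1]$.

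Let $\gamma_k$ be the affine map sending $p_{k+1}$ to $p_k$ and $p_k$ to $p_{k-1}$. By concavity, its slope $e^{\lambda_k}\ge1$ is nondecreasing in $k$, and $\gamma_k\le G$ on $[p_{k+1},p_k]\cap[0,1]$. The map $\gamma_k$ is the time-one flow of an equation $\dot p=I_k(p)$, where $I_k$ is affine with slope $\lambda_k$ and positive on $[p_{k+1},\infty)$.

The flows of $I_k$ and $I_{k+1}$ both cross $[p_{k+1},p_k]$ in unit time, so the two functions agree somewhere in this interval. As the slopes are ordered, $I=\inf_jI_j$ equals $\min(I_k,I_{k+1})$ on this interval, and equals $I_1$ on $[p_1,1/2]$. Restrict $I$ to $(0,1/2]$ and reflect it about $1/2$. The result is positive and concave on $(0,1)$, and is at most every $I_k$. The solution of $F'=I(F)$ with $F(0)=1/2$ is therefore the distribution function of a symmetric log-concave law. After normalizing this law, the time-one flow of $I$ becomes $G_\varepsilon$ for some $\varepsilon$.

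Let $0<p\in[p_{k+1},p_k]$. Since $I\le I_k$, we have $G_\varepsilon(p)\le\gamma_k(p)\le G(p)$. The flow of $I$ crosses the positive part of each $[p_{j+1},p_j]$, including $[p_1,p_0]$, in time at most two. So $G(p)\le p_{k-1}\le G_{4\varepsilon}(p)$. Continuity and symmetry extend both inequalities to $[0,1]$.

Finally, $1-e^{-\varepsilon/2}\le1-H(\varepsilon/2)=\max_p(G_\varepsilon(p)-p)\le1/10$, which gives $\varepsilon\le1/4$. ∎

Let $T_G(N)$ be the number of applications of $G$ needed to carry $1/(2N)$ to at least $1/2$. This is the group size that appears in a packing argument. Lemma 5.1 gives $\tau(N)/(4\varepsilon)\le T_G(N)\le\lceil\tau(N)/\varepsilon\rceil$. Applying our upper bounds at $\varepsilon$ and our lower bounds at $4\varepsilon$ yields the following.

**Corollary 5.1.** For every $G$ as in Lemma 5.1, Theorems 1 and 2 and Corollary 4.1 hold under the guarantee $G$, up to universal constants, with $\Lambda(N)/\varepsilon$ replaced by
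$$\Lambda_G(N)=\sum_{i=0}^m2^i\,T_G(N_i)$$
and $\tau(1/\beta)/\varepsilon$ replaced by $T_G(1/\beta)$.

For example, $(\varepsilon,\delta)$-DP with $0<2\delta\le\varepsilon\le1/10$ has $T_G(N)=\Theta(\varepsilon^{-1}\log\min\{N,\varepsilon/\delta\})$. For $N\ge\varepsilon/\delta$ this gives $\Lambda_G(N)=\Theta\big(\varepsilon^{-1}\log(\varepsilon/\delta)\,2^{\log^*N-\log^*(\varepsilon/\delta)}\big)$.

### 5.2 Quasi-concave optimization

Suppose that a score $q(y;x)$ on $N$ ordered candidates is quasi-concave in $y$ and has sensitivity one in $x$.

**Corollary 5.2.** For every $G$ as in Lemma 5.1, the optimal worst-case additive error for privately maximizing such scores with probability $9/10$ is $\Theta(\Lambda_G(N))$.

*Proof.* Let $f(x)$ be a maximizer. If $d(x,x')\le k$, then $q(f(x');x)\ge q(f(x);x)-2k$. By quasi-concavity, the same bound holds for every $y$ with $\ell_f(y;x)\le k$, so Theorem 1(b) gives the upper bound. For the lower bound, use the score $-\ell_f(y;x)$ for the function in Theorem 2 with $A=1$. ∎

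## Future Directions

Algorithm 1 needs the inverse sensitivity of the rounded function. It would be useful to implement it efficiently from the bounds $\overline f$ and $\underline f$ alone, and to reduce the constants to a practical size.

Lemma 3.1 applies to any countable output space, so extending the upper bound to vector-valued statistics is a question about rounding. We do not know the analogue of $\Lambda$ in high dimensions, where it may depend on the norm as well as the privacy curve.

## References

[AAS26] M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

[AD20] H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[AwD22] J. Awan, J. Dong. Log-concave and multivariate canonical noise distributions for differential privacy. NeurIPS 2022.

[BDRS18] M. Bun, C. Dwork, G. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. STOC 2018.

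[BLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.

[BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.

[BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.

[BS19] M. Bun, T. Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. NeurIPS 2019.

[CLNSS23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[DRS22] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. Royal Statistical Society B, 2022.

[Dur25] D. Durfee. Unifying Laplace mechanism with instance optimality in differential privacy. arXiv:2505.02798, 2025.

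[HLY21] Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS 2021.

[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.

[KLMNS20] H. Kaplan, K. Ligett, Y. Mansour, M. Naor, U. Stemmer. Privately learning thresholds: closing the exponential gap. COLT 2020.

[KN06] S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. Mathematische Annalen, 2006.

[LRSS25] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

[LT19] J. Liu, K. Talwar. Private selection from private candidates. STOC 2019.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

[NST09] K. Natarajan, M. Song, C.-P. Teo. Persistency model and its applications in choice modeling. Management Science, 2009.
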